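# Full Mean-Field Variational Inference in Overparameterized State-Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Full mean-field variational inference treats the hidden states of a time series as independent. It is inconsistent in the scalar linear Gaussian state-space model, and the accepted remedy is to restore the dependence. We ask whether one can instead keep the independence and enlarge the state. This works for every stable linear Gaussian model. With state dimension of order $\log n$ and a gamma prior on the observation variances, the $\alpha$-Rényi risk is $O(\log^4 n/n)$. With the customary inverse-gamma prior, the risk is $\exp\{-2\sqrt{\gamma\log n}+O(\log\log n)\}$, where $\gamma$ is determined by the moving-average zeros of the data. For scalar observations we find the exact multiple of $\log n$ that a near-parametric rate requires, and we show that a fixed dimension $k$ gives consistency if and only if the observations are autoregressive of order at most $k$.

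## 1 Introduction

Variational inference replaces a posterior by its best approximation in a tractable family. In a state-space model, the simplest such family makes the hidden states independent across time. We call the resulting method MFVI. Its objective favors parameters under which the states are nearly independent given the data, and this biases estimation (Turner & Sahani, 2011).

Wang & Titterington (2004) proved that MFVI is inconsistent in the scalar linear Gaussian state-space model (LGSSM). Wang, Yang, Pati & Bhattacharya (2022) extended this to the $\alpha$-variational framework of Yang *et al.* (2020). They also obtained a risk of order $1/n$, up to logarithms, for the structured family of Barber & Chiappa (2007), and concluded that dependence among the states must be retained. Frazier *et al.* (2023) give further inconsistency results, and show that a vanishing average Jensen gap at the true parameter suffices for consistency. Balke *et al.* (2026) correct the bias by an outer layer of indirect inference.

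These inconsistency results fit a state of the true dimension. However, the risk of Wang *et al.* (2022) depends only on the law of the observations. That law has many state-space realizations, and the mean-field error differs among them. So we ask: *can spare state dimensions replace dependence in the variational family, and how many are needed?*

We show that they can. Theorem 1 gives a finite-sample risk bound for MFVI in an ordinary LGSSM of dimension $k$, with entrywise Gaussian priors and no bias correction. Theorem 2 gives lower bounds. They match in $k$ for scalar observations, and they identify the sub-polynomial rate forced by inverse-gamma priors. Theorem 3 determines when a fixed dimension suffices for scalar observations, with all parameters unknown and no compactness assumption. To our knowledge, these are the first consistency results for MFVI that cover all stable LGSSMs, and the first lower bounds in terms of the state dimension.

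Several ingredients have precedents. Valpola *et al.* (2001) remark informally that a larger model may be a better investment than a richer approximation, and that factorized approximations exploit invariances. Dai & Wipf (2019) close the variational gap of autoencoders for independent data by sending the decoder variance to zero. Approximation by long autoregressions is classical (Berk, 1974). Our basic inequality follows Bhattacharya *et al.* (2019), Alquier & Ridgway (2020) and Yang *et al.* (2020). The lower bounds use circulant approximation (Gray, 2006) and the decay of inverses of banded matrices (Demko *et al.*, 1984).

### 1.1 Notation

We write $D(\cdot\|\cdot)$ for the Kullback–Leibler divergence and $\langle\cdot\rangle_q$ for an average under $q$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $M^{\mathsf H}$ is the conjugate transpose. The symbol $\oint$ denotes the average over $|z|=1$. A trigonometric polynomial of degree at most $p$ is a function $\sum_{|j|\le p}N_jz^j$. Throughout, $\alpha\in(0,1)$ is fixed, $n\ge3$ and $k\le n$. Positive constants $c,C$ may depend on $\alpha$, the truth and the prior hyperparameters, but not on $n$, $k$ or $p$.

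## 2 Background

### 2.1 State-Space Models

We fit observations $Y_1,\dots,Y_n\in\mathbb R^d$ by the LGSSM with states in $\mathbb R^k$,
$$
X_t\mid X_{t-1}\sim\mathcal N(AX_{t-1},\Sigma_V),\qquad Y_t\mid X_t\sim\mathcal N(BX_t,\Sigma_H),\qquad X_0=0. \tag{1}
$$
The covariances are diagonal and positive definite, and $\theta=(A,B,\Sigma_V,\Sigma_H)$. Under the prior $\Pi$, all entries are independent and the hyperparameters are fixed. The entries of $A$ and $B$ are centered Gaussian, and those of $\Sigma_V$ are inverse-gamma. For the entries of $\Sigma_H$ we consider two choices.

* **(IG)** An inverse-gamma density. This gives the prior of Wang *et al.* (2022).
* **(P)** A positive continuous density on $(0,\infty)$ that is at least $cx^a$ on $(0,1]$ for some $a$. Every gamma density qualifies.

The data come from (1) with a parameter $\theta^*$ of any fixed dimension $k^*$, where $A^*$ has spectral radius less than one. Expectation under this law is $\mathbb E$. The spectral density of the stationary version and its inverse are
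$$
f_*(z)=\Sigma_H^*+B^*(I-zA^*)^{-1}\Sigma_V^*(I-zA^*)^{-\mathsf H}B^{*\top},\qquad w_*(z)=f_*(z)^{-1}=\sum_{j\in\mathbb Z}W_jz^j .
$$
Our bounds involve the tails
$$
\delta_p=\sum_{j>p}\|W_j\|_F^2,\qquad p\in\mathbb Z .
$$

Spectral factorization (Hannan & Deistler, 1988) gives $w_*=\Phi^{\mathsf H}\Omega^{-1}\Phi$. Here $\Omega$ is the innovation covariance, and the autoregressive filter $\Phi(z)=I-\sum_{j\ge1}\Phi_jz^j$ and its inverse are rational and analytic on the closed unit disc. Both $\Phi^{\mathsf H}$ and $\Phi^{-\mathsf H}$ are bounded and contain only nonpositive powers of $z$. Projecting $w_*=\Phi^{\mathsf H}\Omega^{-1}\Phi$ and $\Phi=\Omega\Phi^{-\mathsf H}w_*$ on the powers above $p$ therefore gives
$$
\delta_p\asymp\sum_{j>p}\|\Phi_j\|_F^2,\qquad p\ge0. \tag{2}
$$
We call the truth *autoregressive of order at most $p$* if $\delta_p=0$.

Suppose the truth is not autoregressive of any order. Partial fractions give $W_j=\sum_iP_i(j)\zeta_i^j$ for large $j$, with nonzero matrix polynomials $P_i$ and distinct $\zeta_i$ satisfying $0<|\zeta_i|<1$. The $\zeta_i$ are the *moving-average zeros*. Define $\gamma>0$ by $e^{-\gamma}=\max_i|\zeta_i|$, and let $\nu$ be the largest degree of $P_i$ among the zeros of this modulus. Then
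$$
\delta_p\asymp p^{2\nu}e^{-2\gamma p},\qquad p\ge1, \tag{3}
$$
where the lower bound uses the invertibility of the Vandermonde matrix of these zeros. In particular, there is $L\ge1$ with $\delta_{p-1}\le L^2\delta_p$ for all $p\in\mathbb Z$.

### 2.2 Mean-Field Variational Inference

Let $\ell_n(\theta)=\log p_\theta(Y^n)$ and $\mathcal L(\theta,q_X)=\langle\log\{p_\theta(Y^n,X^n)/q_X(X^n)\}\rangle_{q_X}$. MFVI minimizes the $\alpha$-variational objective
$$
\Psi(q_\theta,q_X)=\alpha\int\{\ell_n(\theta^*)-\mathcal L(\theta,q_X)\}\,q_\theta(d\theta)+D(q_\theta\|\Pi)
\quad\text{over } q_\theta \text{ and } q_X=\prod_{t=1}^nq_{X_t}.
$$
The term $\ell_n(\theta^*)$ does not affect the minimizer. Let $(\widehat q_\theta,\widehat q_X)$ be any measurable choice whose objective is within $1$ of the infimum. As in Wang *et al.* (2022), the loss is
$$
D_\alpha^{(n)}(\theta,\theta^*)=\frac{1}{n(\alpha-1)}\log\int p_\theta(y^n)^\alpha p_{\theta^*}(y^n)^{1-\alpha}\,dy^n .
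$$
It is defined whether or not $k=k^*$. We study
$$
\widehat r_{n,k}=\int D^{(n)}_\alpha(\theta,\theta^*)\,\widehat q_\theta(d\theta),\qquad \mathcal R_{n,k}=\mathbb E\,\widehat r_{n,k}.
$$

## 3 Mean-Field Risk Bounds for State-Space Models

Our first result shows that the bias of MFVI disappears as the state grows.

**Theorem 1.** *For every integer $1\le p\le k/d$, we have $\mathcal R_{n,k}\le C\varepsilon(n,k,p)$, where*
$$
\varepsilon(n,k,p)=
\begin{cases}
\delta_p+k^2p\,\dfrac{\log n}{n}&\text{under (P)},\\[2mm]
\delta_p+p\,n^{-2/(p+4)}+k^2\,\dfrac{\log n}{n}&\text{under (IG)}.
\end{cases}
$$

The method does not use $p$, so the bound may be optimized over it. The next theorem shows that both the tail $\delta$ and the difference between the priors reflect the actual behavior of MFVI.

**Theorem 2.** *Suppose the truth is not autoregressive.*

*(a) Under either prior, there is $k_0$ such that $\mathcal R_{n,k}\ge c\,\delta_k-Ck/n$ for all $k\ge k_0$.*

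*(b) Under (IG), uniformly over $d\sqrt{\gamma^{-1}\log n}\le k\le n^{1/4}$,*
$$
\log \mathcal R_{n,k}=-2\sqrt{\gamma\log n}+O(\log\log n).
$$

Thus MFVI becomes consistent under exactly the priors of Wang *et al.* (2022), although more slowly than any power of $n$. Changing only the prior on $\Sigma_H$ restores a near-parametric rate.

For scalar observations, we can also settle every fixed dimension, including those below $k_0$.

**Theorem 3.** *Let $d=1$, fix $k$, and use either prior. If the truth is autoregressive of order at most $k$, then $\mathcal R_{n,k}\to0$. Otherwise $\widehat r_{n,k}$ does not tend to zero in probability along any subsequence.*

The negative half needs more than a positive variational gap, because a gap that is flat at the truth need not cause bias. The proof shows that the gap can always be reduced to first order at a second-order cost in fit.

## 4 Applications to Concrete State-Space Models

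### 4.1 Scalar LGSSMs

Let $d=k^*=1$, with true coefficients $0<|a|<1$ and $b\ne0$ and true variances $\sigma_V^2,\sigma_H^2$. This is the setting of the earlier inconsistency theorems. Here
$$
2\cosh\gamma=\frac{1+a^2+b^2\sigma_V^2/\sigma_H^2}{|a|}.
$$

**Corollary 1.** *MFVI is inconsistent for every fixed $k$. For $k=\lceil x\log n\rceil$ with $x>0$:*

1. *Under (P), if $x<1/(2\gamma)$, then $\mathcal R_{n,k}\asymp n^{-2\gamma x}$. No smaller $k$ gives a better order.*
2. *Under (P), if $x\ge1/(2\gamma)$, then $\mathcal R_{n,k}=O(\log^4n/n)$.*
3. *Under (IG), $\mathcal R_{n,k}=e^{-2\sqrt{\gamma\log n}}(\log n)^{O(1)}$.*

### 4.2 Multivariate LGSSMs

The dimension can be chosen without knowing $\gamma$ or $k^*$.

**Corollary 2.** *Under (P), if $k/\log n\to\infty$, then $\mathcal R_{n,k}=O(k^2\log^2n/n)$ for every stable truth. For each such truth, the same holds when $k$ is a sufficiently large multiple of $\log n$.*

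Autoregressive truths are exceptional, but they do occur within (1). Let $X_{t,1}$ be an AR(1) process with coefficient $a$ and unit innovation variance. Let $X_{t,2}=avX_{t-1,1}+\text{noise}$ and $Y_t=X_{t,1}+X_{t,2}+\text{noise}$, where the two noise variances sum to $v$. Then $f_*\propto|1-az|^{-2}$, so MFVI is consistent for every fixed $k$.

## 5 Comments on Implementation

A gamma prior keeps coordinate ascent in closed form, since the update of each observation variance is a generalized inverse Gaussian. The update of $q_{X_t}$ involves only its two neighbors, so all even times, and then all odd times, can be updated in parallel. Our theorems concern near-global optimizers. We do not prove that coordinate ascent finds one, and the realizations constructed below are poorly conditioned.

## 6 Proof Sketch

For Theorem 1, let the state hold $p$ consecutive values of an autoregression, each block being a noisy copy of the preceding block at the previous time. A common small copying variance does not help, because it leaves successive copies strongly correlated given the data. We instead let the variances grow by a factor $1/\eta$ at each step away from the observed block. Each copy is then tied to one neighbor that is far more precisely determined than itself. The mean-field loss is $O(p\eta)$ per observation.

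This requires a small observation variance. If the middle block is observed, a variance of about $\eta^{p/2}$ suffices. Its prior cost is logarithmic under (P), but is about $\eta^{-p/2}$ under (IG). Balancing $e^{-2\gamma p}$, $\eta$ and $\eta^{-p/2}/n$ gives the rate in Theorem 2(b).

For the lower bounds, the Jensen gap controls a normalized matrix $U$ that couples neighboring states. When $U$ is small, the fitted inverse spectrum is nearly a trigonometric polynomial of degree $k$. Its tail beyond lag $p$ is also at most of order $\|\Sigma_H^{-1}\|(2\|U\|)^{p+1}$. These two facts give the two parts of Theorem 2.

For Theorem 3, every asymptotically correct realization has an asymptotic gap per observation of at least $\frac12\sum_i\log(1+|\zeta_i|^2)$, with zeros counted by multiplicity. Shrinking the zeros, or $U$ itself, then improves the objective. Complete proofs are in the supplement.

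## 7 Discussions

Dependence in the variational family is not necessary for learning the law of a stable LGSSM. Logarithmically many spare dimensions can replace it, provided the prior allows very small observation noise. The fitted states need not represent the true hidden states, so structured inference remains the natural choice when those are of interest.

We do not claim that the factor $\log^4n$ is sharp. For $d>1$, the bounds $\delta_k$ and $\delta_{\lfloor k/d\rfloor}$ locate the required dimension only within a factor $d$. Unit roots and $\alpha=1$ are not covered.

---

# Supplementary Material

## A Proof of Theorem 1

Given $Y^n$ and $\theta$, the states are Gaussian with a block tridiagonal precision $\mathbf J$ that does not depend on the data. Its subdiagonal blocks are $-\Sigma_V^{-1}A$. Its first $n-1$ diagonal blocks equal
$$
J_0=\Sigma_V^{-1}+A^\top\Sigma_V^{-1}A+B^\top\Sigma_H^{-1}B,
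$$
and the last omits the middle term. For every product $q_X$,
$$
\ell_n(\theta)-\mathcal L(\theta,q_X)=D\big(q_X\,\|\,p_\theta(\cdot\mid Y^n)\big)\ \ge\ G_n(\theta):=\tfrac12\Big(\sum_t\log\det\mathbf J_{tt}-\log\det\mathbf J\Big). \tag{S1}
$$
Indeed, Gaussian factors maximize entropy for given moments. The best Gaussian factors have the posterior means and covariances $\mathbf J_{tt}^{-1}$, and they attain equality.

Let $\tau$ be half the rate parameter of the prior on $\Sigma_H$ under (IG), and let $\tau=0$ under (P). Put
$$
\mathcal F_n(\theta)=(1-\alpha)nD^{(n)}_\alpha(\theta,\theta^*)+\alpha G_n(\theta)+\tau\operatorname{tr}\Sigma_H^{-1}.
$$
All three terms are nonnegative.

**Lemma 1.** *Let $\theta^\circ$ be deterministic with $\Sigma_H^\circ=rI$, and let $q^\circ$ be a data-dependent product law on the states. Suppose that $M\ge n$ and*
$$
\|A^\circ\|_F^2+\|B^\circ\|_F^2\le C_0k,\quad C_0^{-1}I\preceq\Sigma_V^\circ\preceq C_0MI,\quad M^{-1}\le r\le C_0,\quad \mathbb E\Big\langle\sum_t|X_t|^2\Big\rangle_{q^\circ}\le C_0M .
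$$
*Then, with $C$ depending also on $C_0$,*
$$
\mathbb E\int\mathcal F_n\,d\widehat q_\theta\le\alpha\,\mathbb E\{\ell_n(\theta^*)-\mathcal L(\theta^\circ,q^\circ)\}+C(k^2\log M+\tau/r).
$$

**Proof.** Let
$$
Z=\int\exp\big\{\alpha[\ell_n(\theta)-\ell_n(\theta^*)]+(1-\alpha)nD_\alpha^{(n)}(\theta,\theta^*)+\tau\operatorname{tr}\Sigma_H^{-1}\big\}\,d\Pi .
$$
By Fubini's theorem, $\mathbb EZ=\int e^{\tau\operatorname{tr}\Sigma_H^{-1}}d\Pi\le C$. By (S1), the exponent is at least $\varphi(\theta)=\mathcal F_n(\theta)+\alpha[\mathcal L(\theta,\widehat q_X)-\ell_n(\theta^*)]$. The inequality $\int\varphi\,dq\le D(q\|\Pi)+\log\int e^\varphi d\Pi$ now gives, for any $q_\theta$,
$$
\int\mathcal F_n\,d\widehat q_\theta\le\Psi(\widehat q_\theta,\widehat q_X)+\log Z\le\Psi(q_\theta,q^\circ)+1+\log Z .
$$

Take $q_\theta$ uniform on the cube obtained by adding a number in $[0,M^{-C_1}]$ to each free entry of $\theta^\circ$. There are at most $Ck^2\le CM^2$ entries. The function $\theta\mapsto\mathbb E\langle\log p_\theta(Y^n,X^n)\rangle_{q^\circ}$ consists of logarithms of the variances and of quadratic forms in $(A,B)$ divided by the variances. By the hypotheses, its partial derivatives on the cube are at most $CM^{C_2}$ for an absolute constant $C_2$. For $C_1=C_2+2$, it therefore varies by at most $C$ on the cube.

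The negative log prior density on the cube is at most $C(k^2+k\log M+\tau/r)$. Hence $D(q_\theta\|\Pi)\le C(k^2\log M+\tau/r)$. Taking expectations and using $\mathbb E\log Z\le C$ finishes the proof. ∎

The stationary version of the data is $Y_t+B^*A^{*t}X_0'$, where $X_0'$ is an independent stationary state. Its covariance dominates that of $Y^n$, and the difference has bounded trace. Both covariances have spectra in $[c,C]$. The stationary log determinant is at least $n\log\det\Omega$, since a finite past predicts no better than the infinite past. Consequently,
$$
\mathbb E\ell_n(\theta^*)\le-\tfrac n2\log\det(2\pi\Omega)-\tfrac{nd}2+C. \tag{S2}
$$

**Lemma 2.** *Let $1\le s\le p\le k/d$, $0<\eta\le1$ and $r=\eta^{1+\max(s-1,\,p-s)}$. There is a pair $(\theta^\circ,q^\circ)$ satisfying the hypotheses of Lemma 1, with $M=n^2/r$ and $C_0$ depending only on the truth, such that*
$$
\mathbb E\{\ell_n(\theta^*)-\mathcal L(\theta^\circ,q^\circ)\}\le C\{n\delta_p+np\eta+p+(s-1)/r\}.
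$$

**Proof.** Write $\Omega=O\Lambda O^\top$ with $O$ orthogonal and $\Lambda$ diagonal. For $1\le j\le p$ put $v_j=r\eta^{-|j-s|}$, so that $r\le v_j\le\eta$. Use blocks $x_{t,1},\dots,x_{t,p}\in\mathbb R^d$ obeying
$$
\begin{aligned}
x_{t,1}&=\textstyle\sum_{j\le p}O^\top\Phi_jO\,x_{t-1,j}+\mathcal N(0,\Lambda),\\
x_{t,j}&=x_{t-1,j-1}+\mathcal N\big(0,\max(v_{j-1},v_j)I\big),\qquad 2\le j\le p,\\
Y_t&=Ox_{t,s}+\mathcal N(0,rI).
\end{aligned}
$$
The other $k-dp$ coordinates are unobserved independent standard normals under both the model and $q^\circ$. They contribute nothing to $\mathcal L$. Set $Y_t=0$ outside $1\le t\le n$. Under $q^\circ$, let the blocks be independent with
$$
x_{t,j}\sim\mathcal N(O^\top Y_{t+s-j},\,v_jI).
$$
We compute $-\mathcal L$ term by term.

*Copying, observation and entropy.* For $t\ge2$, the residual $x_{t,j}-x_{t-1,j-1}$ has mean zero and covariance $(1+\eta)\max(v_{j-1},v_j)I$. The $j$th copying equation thus contributes
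$$
\tfrac d2\log\{2\pi\max(v_{j-1},v_j)\}+\tfrac d2(1+\eta).
$$
The observation equation contributes $\frac d2\log(2\pi r)+\frac d2$. The entropy at time $t$ is $\frac d2\sum_j\log(2\pi v_j)+\frac{dp}2$. The $p-1$ copying variances, together with $r$, are exactly $v_1,\dots,v_p$. So the logarithms cancel, leaving $\frac d2(p-1)\eta$.

At $t=1$, the copying residuals have nonzero means only for $2\le j\le s$. These add at most $C(s-1)/r$ in expectation.

*The autoregression.* Since $v_j\le\eta$ and $\sum_j\|\Phi_j\|_F^2<\infty$, the first equation contributes at most
$$
\tfrac12\log\det(2\pi\Omega)+\tfrac12|\Omega^{-1/2}e_t|^2+C\eta .
$$
Here $e_1=Y_s$, and $e_t=Y_{t+s-1}-\sum_{j\le p}\Phi_jY_{t+s-1-j}$ for $t\ge2$. For all but at most $p$ values of $t$, this is a full residual with all indices in $\{1,\dots,n\}$. Under stationarity such a residual is the innovation plus the orthogonal term $\sum_{j>p}\Phi_jY_{t+s-1-j}$. Covariance domination and (2) give $\mathbb E|\Omega^{-1/2}e_t|^2\le d+C\delta_p$. For the other values of $t$, the expectation is at most $C$ because $\sum_j\|\Phi_j\|<\infty$.

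Summing over $t$ and adding (S2) gives the bound. Finally, multiply all blocks by $r^{-1/2}$. This leaves $\mathcal L$ and $A^\circ$ unchanged, multiplies $B^\circ$ by $r^{1/2}$, and puts the entries of $\Sigma_V^\circ$ in $[c,C/r]$. The total second moment is at most $Cnk/r$. The hypotheses of Lemma 1 follow. ∎

**Proof of Theorem 1.** Under (P), take $s=1$ and $\eta=1/n$. Then $\log M\le Cp\log n$. Under (IG), take $s=\lceil p/2\rceil$ and $\eta=n^{-1/(\lfloor p/2\rfloor+2)}\le n^{-2/(p+4)}$. Then $1/r=n\eta$ and $\log M\le3\log n$. In both cases, Lemmas 1 and 2 give
$$
\mathbb E\int\mathcal F_n\,d\widehat q_\theta\le Cn\,\varepsilon(n,k,p), \tag{S3}
$$
which implies the theorem. ∎

The comparison distributions above factorize over scalar coordinates. Hence Theorem 1, and Theorem 2 below, also hold when the variational family factorizes over every scalar entry of $\theta$ and $X^n$.

## B Proof of Theorem 2

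We discard the $\Pi$-null set on which $A$ has an eigenvalue of modulus one. On the unit circle we then have
$$
J(z):=(I-zA)^{\mathsf H}\Sigma_V^{-1}(I-zA)+B^\top\Sigma_H^{-1}B\succ0 .
$$
Define $U=J_0^{-1/2}\Sigma_V^{-1}AJ_0^{-1/2}$ and $h=J_0^{-1/2}B^\top\Sigma_H^{-1/2}$, so that $\|h\|\le1$. Put
$$
P_U(z)=I-zU-z^{-1}U^\top=J_0^{-1/2}J(z)J_0^{-1/2},\qquad
w_\theta=\Sigma_H^{-1/2}\big(I-h^\top P_U^{-1}h\big)\Sigma_H^{-1/2}. \tag{S4}
$$
Since $P_U(z)+P_U(-z)=2I$, we have $0\prec P_U\prec2I$ on the circle, and hence $\|U\|\le1$. Woodbury's identity gives $w_{\theta^*}=w_*$. By the adjugate formula, $\det P_U$ and $(\det P_U)\,w_\theta$ are trigonometric polynomials of degree at most $k$.

Normalize $\mathbf J$ symmetrically by its diagonal blocks to obtain $I-\mathbf H$. Conjugation by alternating signs sends $\mathbf H$ to $-\mathbf H$, so $\|\mathbf H\|<1$. All but the last subdiagonal block of $\mathbf H$ equal $U$. Thus
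$$
G_n(\theta)=-\tfrac14\log\det(I-\mathbf H^2)=\sum_{l\ge1}\frac{\operatorname{tr}\mathbf H^{2l}}{4l}\ \ge\ \frac{n-2}2\|U\|_F^2. \tag{S5}
$$

The next lemma does not require $\theta$ to be stable or bounded.

**Lemma 3.** *For every $\theta$,*
$$
\frac1n\sum_{z^n=1}\min\{1,\|w_\theta(z)-w_*(z)\|_F^2\}\le C\{D_\alpha^{(n)}(\theta,\theta^*)+k/n\}.
$$

**Proof.** Let $K_\theta$ be the precision matrix of $Y^n$, and let $m_i$ be the eigenvalues of $K_{\theta^*}^{-1/2}K_\theta K_{\theta^*}^{-1/2}$. A Gaussian integral gives
$$
2(1-\alpha)nD_\alpha^{(n)}=\sum_i\{\log(1-\alpha+\alpha m_i)-\alpha\log m_i\}\ge c\sum_i\min\{1,(m_i-1)^2\}.
$$
For a matrix with singular values $s_i$, let $\mathcal S=\sum_i\min(1,s_i^2)$. Since $\|K_{\theta^*}\|\le C$, we obtain $\mathcal S(K_\theta-K_{\theta^*})\le CnD_\alpha^{(n)}$.

By Woodbury's identity,
$$
K_\theta=I_n\otimes\Sigma_H^{-1}-(I_n\otimes\Sigma_H^{-1}B)\,\mathbf J^{-1}(I_n\otimes B^\top\Sigma_H^{-1}).
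$$
The matrix $\mathbf J$ differs from the block circulant with symbol $J(z)$ only in blocks indexed by $\{1,n\}^2$. The difference has rank at most $2k$, and so does the difference of the inverses. Hence $K_\theta$ is within rank $2k$ of the block circulant with symbol $w_\theta$. The same holds for $\theta^*$ with rank $2k^*$.

By interlacing of singular values, a perturbation changes $\mathcal S$ by at most its rank. To finish, block diagonalize the circulants by the Fourier transform and use $\mathcal S(\cdot)\ge\min(1,\|\cdot\|_F^2)$ on each block. ∎

**Lemma 4.** *Suppose the truth is not autoregressive. Let $\chi=1+\sum_l\chi_lz^l$ be a scalar trigonometric polynomial with $|\chi_l|\le\frac16(2L)^{-|l|}$ for all $l$. Let $p\ge1$, and let $N$ be a trigonometric polynomial of degree at most $p$ with $\|\chi w_\theta-N\|_F\le\xi$ on the circle. Put*
$$
\Delta=D_\alpha^{(n)}(\theta,\theta^*)+k/n+\xi^2 .
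$$
*There is a constant $c_0>0$ such that $p\Delta\le c_0$ implies $\delta_p\le C\Delta$.*

**Proof.** We have $\sum_l|\chi_l|L^{|l|}\le\frac12$, so $|\chi|\le\frac32$ on the circle. Lemma 3 gives
$$
\frac1n\sum_{z^n=1}\min\{1,\|N-\chi w_*\|_F^2\}\le C\Delta. \tag{S6}
$$

We first remove the truncation. Let $S=\max_{|z|=1}\|N\|_F$. By Bernstein's inequality, the angular derivative of $N$ has norm at most $pS$. So $\|N\|_F\ge S/2$ on an arc of length $1/p$. Since $p/n\le c_0$, this arc contains at least $n/(4\pi p)$ of the $n$th roots of unity when $c_0$ is small. If $S/2\ge1+\frac32\max\|w_*\|_F$, then (S6) gives $1/(4\pi)\le Cp\Delta$, which is false for small $c_0$. Thus $S\le C$, and (S6) holds without the minimum after enlarging $C$.

The Fourier coefficients of $\chi w_*$ are $V_j=W_j+\sum_l\chi_lW_{j-l}$, and they satisfy $\|V_j\|_F\le Ce^{-c|j|}$. For $p<j\le n/2$, the $j$th discrete Fourier coefficient of $\chi w_*-N$ is $\sum_{m\in\mathbb Z}V_{j+mn}=V_j+O(e^{-cn/2})$. The discrete Parseval identity therefore gives
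$$
\sum_{j>p}\|V_j\|_F^2\le C\Delta+Cne^{-cn}\le C\Delta .
$$
On the other hand, Minkowski's inequality and $\sqrt{\delta_{p-l}}\le L^{|l|}\sqrt{\delta_p}$ give
$$
\Big(\sum_{j>p}\|V_j\|_F^2\Big)^{1/2}\ge\sqrt{\delta_p}-\sum_l|\chi_l|\sqrt{\delta_{p-l}}\ge\tfrac12\sqrt{\delta_p}.\qquad∎
$$

Draw $Y^n$ from the truth and then $\theta$ from $\widehat q_\theta$. Let $\varepsilon=\varepsilon(n,k,p')$ for any admissible $p'$. By (S3), (S5) and Markov's inequality, with probability at least $1/2$,
$$
D_\alpha^{(n)}(\theta,\theta^*)+\|U\|_F^2+\frac\tau n\|\Sigma_H^{-1}\|\le C\varepsilon. \tag{S7}
$$
It suffices to bound $D_\alpha^{(n)}$ from below on this event.

**Proof of (a).** After adjusting $C$, the claim is trivial for bounded $n$. By (3), it is also trivial for $k>\log^2n$. For $k_0\le k\le\log^2n$, take $p'=\lceil\gamma^{-1}\log k\rceil$. This is at most $k/d$ when $k_0$ is large, and it is $O(\log\log n)$. By (3), $k\varepsilon$ is as small as we wish once $k_0$ and $n$ are large, under either prior.

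Let $\chi=\det P_U$. On the circles $|z|=(2L)^{\pm1}$, the nuclear norm of $zU+z^{-1}U^\top$ is at most $4L\sqrt k\,\|U\|_F$. On the event (S7), we thus have on these circles
$$
|\chi(z)-1|\le\exp(4L\sqrt k\,\|U\|_F)-1\le\tfrac16 .
$$
Cauchy's estimates give the coefficient condition of Lemma 4. Apply that lemma with $N=\chi w_\theta$, $p=k$ and $\xi=0$, noting that $k\Delta\le Ck\varepsilon\le c_0$. It yields $D_\alpha^{(n)}\ge c\delta_k-k/n$. ∎

**Proof of (b).** Let $p_n=\sqrt{\gamma^{-1}\log n}$ and $p'=\lfloor p_n\rfloor\le k/d$. Then $2\log n/(p'+4)=2\gamma p_n+O(1)$. Together with (3), this gives
$$
\log\varepsilon=-2\gamma p_n+O(\log p_n).
$$
Since $\gamma p_n=\sqrt{\gamma\log n}$, Theorem 1 gives the upper bound.

For the lower bound, let $p=\lceil p_n+K\log p_n\rceil$, with $K$ chosen below. On the event (S7), for large $n$, we have $\|U\|\le1/4$ and $\|\Sigma_H^{-1}\|\le n$. Truncate the series $P_U^{-1}=\sum_{j\ge0}(zU+z^{-1}U^\top)^j$ after $j=p$ and substitute it in (S4). This gives a trigonometric polynomial $N$ of degree at most $p$ with $\|w_\theta-N\|_F\le\xi$, where
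$$
\xi^2= 4d\,\|\Sigma_H^{-1}\|^2(2\|U\|)^{2p+2}\le Cn^2(C\varepsilon)^{p+1}.
$$
For a constant $C_1$ that does not depend on $K$,
$$
\log\xi^2\le C+2\gamma p_n^2-(p_n+K\log p_n)(2\gamma p_n-C_1\log p_n).
$$
With $K=(C_1+2)/(2\gamma)$, this is at most $-p_n\log p_n$ for large $n$.

By (3), $\log\delta_p=-2\gamma p_n+O(\log p_n)$. Hence $\xi^2+k/n=o(\delta_p)$, and $p\Delta\to0$ uniformly on (S7). Lemma 4 with $\chi=1$ gives $D_\alpha^{(n)}\ge c\delta_p$, which proves the lower bound. ∎

## C Proof of Theorem 3

If $\delta_k=0$, apply Theorem 1 with $p=k$. For the converse we use two classical results.

* **Fejér–Riesz** (Dritschel & Rovnyak, 2010). Let $P$ be a matrix trigonometric polynomial of degree at most one with real coefficients. If $P\succeq0$ on the circle and $\det P\not\equiv0$, then $P(z)=(S-z^{-1}T)^\top(S-zT)$ for real square matrices $S,T$ with $\det(S-zT)\ne0$ for $|z|<1$.
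* **Weyl's majorant theorem** (Weyl, 1949), applied to $x\mapsto\log(1+x^2)$. The eigenvalues $\lambda_i$ of a real square matrix $F$ satisfy $\sum_i\log(1+|\lambda_i|^2)\le\log\det(I+F^\top F)$.

Constants in this section may depend on the fixed $k$. Define
$$
\kappa=\inf\ \limsup_{n\to\infty}\ n^{-1}\,\mathbb E\{\ell_n(\theta^*)-\mathcal L(\theta^\circ,q_n^\circ)\}.
$$
The infimum runs over fixed $\theta^\circ$ of dimension $k$ and sequences of product laws with $\mathbb E\langle\sum_t|X_t|^2\rangle_{q_n^\circ}=O(n)$. Lemma 2 shows that $\kappa<\infty$. Lemma 1 gives $\limsup_nn^{-1}\mathbb E\int G_n\,d\widehat q_\theta\le\kappa$.

Suppose that $\delta_k>0$ and that $\widehat r_{n,k}\to0$ in probability along a subsequence. Under the joint law of $(Y^n,\theta)$, the loss then tends to zero in probability. Since $G_n\ge0$, there are deterministic $\theta_n$ along this subsequence with
$$
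D_\alpha^{(n)}(\theta_n,\theta^*)\to0,\qquad\limsup G_n(\theta_n)/n\le\kappa .
$$
Pass to a further subsequence on which the matrices in (S4) converge, say $U_n\to U$ and $h_n\to h$. Then $0\preceq P_U\preceq 2I$ on the circle. Put $\chi=\det P_U$ and
$$
g(U)=-\tfrac12\oint\log\chi=\sum_{l\ge1}\frac1{4l}\oint\operatorname{tr}(zU+z^{-1}U^\top)^{2l}. \tag{S8}
$$
We show that $g(U)\le\kappa$, and then obtain the contradiction $\kappa<g(U)$.

**Step 1: $g(U)\le\kappa$.** Fix $l$. All but $O(l)$ diagonal blocks of $\mathbf H^{2l}$ in (S5) equal $\oint(zU_n+z^{-1}U_n^\top)^{2l}$, and the others are positive semidefinite. Fatou's lemma for the sum over $l$ gives $g(U)\le\kappa$. In particular, $\chi\not\equiv0$.

**Step 2: the limiting spectrum.** Let $N_n=(\det P_{U_n})\,w_{\theta_n}$, which has degree at most $k$. By Lemma 3, $N_n-(\det P_{U_n})\,w_*$ tends to zero uniformly outside a set of $o(n)$ of the $n$th roots of unity. So every point $z$ of the circle is a limit of points $z_n$ with $N_n(z_n)\to\chi(z)w_*(z)$. Interpolating at $2k+1$ such sequences with distinct limits shows that $N_n$ converges to a trigonometric polynomial $N$. It follows that $N=\chi w_*$.

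Write $\Phi=\phi/\psi$ in lowest terms, with $\psi(z)=\prod_{i=1}^m(1-\zeta_iz)$ and $0<|\zeta_i|<1$. Zeros are now listed with multiplicity. Then
$$
\Omega\,N(z)\,\psi(z)\psi(1/z)=\chi(z)\,\phi(z)\phi(1/z).
$$
The products $\psi(z)\psi(1/z)$ and $\phi(z)\phi(1/z)$ have no common zero in $\mathbb C\setminus\{0\}$. So the first divides $\chi$ and the second divides $N$. Thus $m\le k$ and $\deg\phi\le k$. Since $\delta_k>0$, we must have $m\ge1$.

**Step 3: a lower bound on the gap.** Factor $P_U$ by the Fejér–Riesz theorem and put $F=TS^{-1}$. Comparing constant coefficients gives $S^\top S+T^\top T=I$. Also,
$$
\chi(z)=(\det S)^2\det(I-zF)\det(I-z^{-1}F),
$$
and $F$ has spectral radius at most one. Jensen's formula gives
$$
g(U)=-\tfrac12\log\det S^\top S=\tfrac12\log\det(I+F^\top F).
$$
The points $1/\zeta_i$ are zeros of $\chi$ outside the closed disc. So the $\zeta_i$ are eigenvalues of $F$, with multiplicity. Weyl's theorem gives
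$$
g(U)\ge\Gamma(1)>0,\qquad\text{where }\ \Gamma(\beta)=\tfrac12\sum_{i=1}^m\log(1+\beta^2|\zeta_i|^2). \tag{S9}
$$

**Step 4: the case $m<k$.** Fix $\beta<1$ close to one and let $a=\beta\Phi_1$. The polynomial $(1-az)\psi(\beta z)-\phi(\beta z)$ has degree at most $k$ and is divisible by $z^2$. Now let $F$ be the companion matrix of size $k-1$ with $\det(I-zF)=\psi(\beta z)$, for which the first column of $(I-zF)^{-1}$ is $(1,z,\dots,z^{k-2})^\top/\psi(\beta z)$. Then there are vectors $b_1,b_2$ with
$$
\Phi(\beta z)=1-az-z^2b_2^\top(I-zF)^{-1}b_1 .
$$
Change basis to a real Jordan form with sufficiently small nilpotent part. Its diagonal blocks are normal, so we can arrange that
$$
\tfrac12\log\det(I+F^\top F)\le\Gamma(\beta)+(1-\beta)^2 .
$$

For fixed $\eta\in(0,1)$, consider the model with state $(x_t,u_t)\in\mathbb R\times\mathbb R^{k-1}$ given by
$$
\begin{aligned}
x_t&=ax_{t-1}+b_2^\top u_{t-1}+\mathcal N(0,\Omega),\\
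u_t&=Fu_{t-1}+b_1x_{t-1}+\mathcal N(0,\eta I),\\
Y_t&=x_t+\mathcal N(0,\eta^2).
\end{aligned}
$$
Define $\bar u_t=F\bar u_{t-1}+b_1Y_{t-1}$, with $\bar u_0=0$ and $Y_0=0$. Under $q^\circ_n$, take independent
$$
x_t\sim\mathcal N(Y_t,\eta^2),\qquad u_t\sim\mathcal N\big(\bar u_t,\ \eta(I+F^\top F)^{-1}\big).
$$
The total second moment is $O(n)$ because $F$ is stable. We evaluate the contributions to $-\mathcal L$ at each time.

* The observation term cancels the entropy of $x_t$.
* The residual in the equation for $u_t$ has mean zero and mean square at most $\eta(k-1)+\eta^2|b_1|^2$. After subtracting the entropy of $u_t$, this equation contributes at most $\frac12\log\det(I+F^\top F)+\eta|b_1|^2/2$.
* The equation for $x_t$ contributes at most $\frac12\log(2\pi\Omega)+\{e_t^2+\eta(a^2+|b_2|^2)\}/(2\Omega)$. Here $e_t$ is the output of the filter $\Phi(\beta z)$ applied to the data, with zero presample values.

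Since $\Phi(\beta z)/\Phi(z)$ is analytic on the closed disc and equals one at the origin,
$$
\limsup_{t\to\infty}\frac{\mathbb Ee_t^2}{\Omega}\le\oint\Big|\frac{\Phi(\beta z)}{\Phi(z)}\Big|^2=1+\oint\Big|\frac{\Phi(\beta z)}{\Phi(z)}-1\Big|^2\le1+C(1-\beta)^2 .
$$
Add (S2), let $n\to\infty$, and then let $\eta\to0$. This gives $\kappa\le\Gamma(\beta)+C(1-\beta)^2$, with $C$ independent of $\beta$. Since $\Gamma'(1)>0$, we obtain $\kappa<\Gamma(1)\le g(U)$, a contradiction.

**Step 5: the case $m=k$.** Now $\chi$ is a positive multiple of $\psi(z)\psi(1/z)$. Hence $P_U\succ0$ on the circle, and $\chi$ has a nonzero coefficient of $z^k$.

Let $\omega_n$ be the reciprocal observation variance of $\theta_n$. By (S4),
$$
N_n=\omega_n\{\det P_{U_n}-h_n^\top\operatorname{adj}(P_{U_n})\,h_n\}.
$$
The adjugate has degree at most $k-1$. Comparing coefficients of $z^k$ shows that $\omega_n$ has a finite limit $\omega$. Therefore $w_*=\omega(1-h^\top P_U^{-1}h)$, and $\omega>0$ because $w_*>0$.

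For $\beta<1$ close to one, put $w_\beta=\omega(1-h^\top P_{\beta U}^{-1}h)$. Then $P_{\beta U}\succ0$ and $w_\beta=w_*+O(1-\beta)>0$ uniformly on the circle. It follows that $P_{\beta U}-hh^\top\succ0$ there. Let $S,T$ be Fejér–Riesz factors of this last polynomial, and define $\theta^\circ$ by
$$
A=TS^{-1},\qquad B=\omega^{-1/2}h^\top S^{-1},\qquad\Sigma_V=I,\qquad\Sigma_H=\omega^{-1}.
$$
The matrix $A$ is stable, because $\det(S-zT)$ has no zero in the closed disc. Moreover, $J(z)=S^{-\top}P_{\beta U}(z)S^{-1}$ and $w_{\theta^\circ}=w_\beta$.

The matrices $\mathbf J$, $K_{\theta^\circ}$ and $K_{\theta^*}$, and their circulant versions from Lemma 3, have spectra in a compact subset of $(0,\infty)$ that does not depend on $n$. Each differs from its circulant version by bounded rank. Replacing them by the circulants thus changes their log determinants, and $\operatorname{tr}K_{\theta^\circ}K_{\theta^*}^{-1}$, by $O(1)$.

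Take $q_n^\circ$ attaining equality in (S1). Its total second moment is $O(n)$, and
$$
\frac{\mathbb E\{\ell_n(\theta^*)-\mathcal L(\theta^\circ,q_n^\circ)\}}n
=\frac{D(p_{\theta^*}\|p_{\theta^\circ})+G_n(\theta^\circ)}n
\longrightarrow\frac12\oint\Big(\frac{w_\beta}{w_*}-1-\log\frac{w_\beta}{w_*}\Big)+g(\beta U).
$$
The integral is $O((1-\beta)^2)$, and the series (S8) gives $g(\beta U)\le\beta^2g(U)$. Since $g(U)>0$ by (S9), we obtain $\kappa<g(U)$ for $\beta$ close to one. This contradiction completes the proof. ∎

## D Proofs of the Corollaries

In the scalar model,
$$
w_*(z)=\frac{|1-az|^2}{\sigma_H^2|1-az|^2+b^2\sigma_V^2}.
$$
There is no cancellation because $b\neq0$. So there is one simple moving-average zero, of modulus $e^{-\gamma}$ with $\gamma$ as in Section 4.1, and $\delta_p\asymp e^{-2\gamma p}$.

Inconsistency for fixed $k$ follows from Theorem 3. The rates in parts 1 and 2 of Corollary 1 follow from Theorem 1 with $p=k$ and from Theorem 2(a). For smaller dimensions, use Theorem 2(a) when $k\ge k_0$. For each of the finitely many $k<k_0$, Theorem 3 gives $\liminf_n\mathcal R_{n,k}>0$. Part 3 is Theorem 2(b).

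For Corollary 2, apply Theorem 1 with $p=\lceil\gamma^{-1}\log n\rceil$, for which (3) gives $\delta_p=O(1/n)$. If the truth is autoregressive, take instead any fixed $p\ge1$ with $\delta_p=0$. ∎
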